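# Global Mean-Square Stability of Randomized Block Secondary Frequency Control over Filtered Channels with Arbitrary Constant Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes the sampled secondary frequency controller of Liu, Yang and Lei. In it, a projected primal-dual optimizer updates one random block per step and communicates with linear swing dynamics through delayed scattering channels. The existing stability theorem is local, assumes strict feasibility and strict complementarity, and quantifies neither the step size nor the rate. We assume that the dispatch problem is feasible with a smooth strongly convex cost, and that the uplink contains a first-order wave filter. Under an explicit step-size bound, independent of the constant delays and of the initial state, we prove global mean-square asymptotic stability and almost sure exponential convergence. If the multipliers are clipped to a bounded box containing a KKT multiplier, convergence is globally geometric in mean square. For a round-trip delay $\delta$, the time constant is $O((1+\delta)^3)$ with a fixed filter and $O(1+\delta)$ with a matched filter. A three-bus network attains both orders. Further examples show that without the filter, or without clipping, geometric mean-square convergence can fail even locally. In particular, the earlier theorem does not hold as stated.

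## 1. Introduction

After a disturbance, secondary control must return the grid to nominal frequency at least cost, within generator, line and tie-line limits. A control center performing this task receives delayed measurements and has little computing time per sample. Liu, Yang and Lei [1] address both difficulties. They connect a projected primal-dual optimizer to the grid through scattering channels and implement it by randomized block-coordinate (RBC) updates.

Their main result [1, Theorem 5.1] asserts geometric mean-square convergence near an equilibrium, where the active constraints do not change. It does not cover a disturbance that saturates a generator or congests a line. Its step size and rate may depend on the delays in an unspecified way. The same paper proposes a wave filter and proves it passive, but gives no convergence theorem for the filtered RBC loop.

Three other lines of work are relevant. First, scattering transformations and wave filters come from teleoperation [2,3]. Hatanaka et al. [4] use scattering to prove asymptotic convergence of continuous-time optimization dynamics under constant delays. Second, delay-free augmented primal-dual flows are globally exponentially stable under a rank condition [5], but in general only semi-global results are possible [6]. Third, randomized primal-dual algorithms converge linearly under metric subregularity conditions [7–9], or under quadratic growth with restarts [10]. These algorithms differ from the simultaneous projected step of [1], and they do not operate in feedback with a delayed plant. To our knowledge, no global result is available for the loop of [1].

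We give such a result for the linear plant and constant delays of [1], with a filter on the uplink and a feasible dispatch problem whose cost is smooth and strongly convex. The contributions are as follows.

1. With the RBC update unchanged, the loop is globally asymptotically stable in mean square. It converges almost surely at an exponential rate independent of the initial state. The step-size bound is explicit and independent of the delays. Strict feasibility, strict complementarity and rank conditions are not needed.
2. Clipping the multipliers to a bounded box that contains a KKT multiplier gives geometric mean-square convergence from every initial state, with uniform constants.
3. We bound the time constant in terms of the delays and filter constants. The order is optimal when the uplink filter constant is bounded away from zero and is at least the downlink one.
4. Counterexamples satisfying all assumptions of [1] show that neither the filter nor the clipping can simply be dropped from the second statement. Our theorem therefore both corrects and globalizes [1, Theorem 5.1].

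Section 2 collects preliminaries, and Section 3 describes the model. Section 4 treats the controller and its storage functions. Section 5 proves the main theorem, Section 6 verifies its sharpness, and Section 7 concludes.

## 2. Notations and preliminaries

### 2.1 Mathematical notation

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{col}$ for stacking, and $\mathbf 1$ for the all-one vector. For a closed convex set $\mathcal K$, $\mathcal P_{\mathcal K}$ is the projection and $\mathcal C_{\mathcal K}(z)$ is the normal cone. A *box* is a product of closed, possibly unbounded, intervals.

The letter $C$ denotes positive constants that may change from line to line. They depend only on the plant, the dispatch problem, the gains $\tau,\kappa,\eta$, and the blocks and their probabilities. They never depend on the delays, filter constants, step size, multiplier box, initial state, or the radius $R$ used below.

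### 2.2 Preliminaries

**Lemma 2.1 (Hoffman bound [12]).** For each matrix $A'$ there is a constant $c'$ such that, whenever $\mathcal S=\{\mu:A'\mu\le b'\}$ is nonempty, $\operatorname{dist}(\mu,\mathcal S)\le c'\|(A'\mu-b')_+\|$ for all $\mu$.

**Lemma 2.2 (Maximal inequality [13, Ch. VII]).** A square-integrable martingale $(Y_j,\mathcal F_j)$ with $Y_0=0$ satisfies
$$\mathbb E\max_{j\le k}|Y_j|\le3\,\mathbb E\Big[\Big(\sum_{j<k}\mathbb E[(Y_{j+1}-Y_j)^2\mid\mathcal F_j]\Big)^{1/2}\Big].$$

The third lemma is a discrete form of a classical integral criterion [14].

**Lemma 2.3 (Summation criterion).** Let $a_k\ge0$ be nonincreasing, and let $\sum_{k\ge i}a_k\le Ka_i$ for all $i$, with $K\ge1$. Then $a_k\le2^{1-k/(2K)}a_0$.

*Proof.* For $j=\lfloor2K\rfloor$ we have $(j+1)a_{i+j}\le Ka_i$, so $a_{i+j}\le a_i/2$. Iterate. ∎

## 3. Problem Formulation

### 3.1 Network dynamics

The network is connected and has $n$ buses. Let $L$ be its weighted Laplacian, $G$ the generator-to-bus matrix, and $B_f$ the matrix mapping angles to line flows. Thus $\ker L=\operatorname{span}\mathbf 1$ and $B_f\mathbf 1=0$. With constant demand $d$ and diagonal $M,D\succ0$, the plant is
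$$\dot\theta=\omega,\qquad M\dot\omega=-D\omega-L\theta+Gp-d.\tag{1}$$

### 3.2 Steady-state objectives

Let $\Omega$ be the compact box of generator limits, and let $T$ aggregate tie-line flows. The dispatch problem in $x=\operatorname{col}(u,\phi)\in X:=\Omega\times\mathbb R^n$ is
$$\min J(u)\quad\text{s.t.}\quad r:=Gu-d-L\phi=0,\quad TB_f\phi=P^{\rm sch},\quad \underline f\le B_f\phi\le\bar f.\tag{2}$$
Write its residuals as
$$Ax-c_0:=\operatorname{col}(r,\;TB_f\phi-P^{\rm sch},\;B_f\phi-\bar f,\;\underline f-B_f\phi).$$
The multipliers $\mu=\operatorname{col}(\lambda,\pi,\rho^+,\rho^-)$ lie in $\mathcal M_0:=\{\mu:\rho^\pm\ge0\}$.

**Assumption 3.1.** Problem (2) is feasible, $J$ is twice continuously differentiable, and for some $m_J>0$,
$$\langle\nabla J(u)-\nabla J(u'),u-u'\rangle\ge m_J\|u-u'\|^2\qquad(u,u'\in\Omega).$$

This assumption is in force throughout. The optimum $x^\star=\operatorname{col}(u^\star,\phi^\star)$ is then unique up to uniform shifts of $\phi^\star$. Let $X^\star$ be the resulting line of optima. KKT multipliers exist because the constraints are affine. Set $\tilde u=u-u^\star$, $\tilde p=p-u^\star$ and $\tilde\theta=\theta-\phi^\star$.

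### 3.3 Cyber-physical interface and delays

Let $y$ be the input of the optimizer and $\eta>0$ the channel impedance. After rescaling, the incremental waves of [1] are
$$a=\tilde u+\eta y,\qquad v=\tilde u-\eta y,\qquad w=\tilde p+\eta G^\top\omega,\qquad b=\tilde p-\eta G^\top\omega.\tag{3}$$
The optimizer sends $a$ and decodes $y$ from $v$. The plant sends $b$ and decodes $p$ from $w$. The shift by $u^\star$ is used only in the analysis. The channel of [1, Section 6] is
$$\zeta_u\dot w=a(t-d_u)-w=:e_u,\qquad \zeta_\omega\dot v=b(t-d_\omega)-v=:e_\omega,\tag{4}$$
with square-integrable initial histories of $a$ and $b$. Until Section 6 we take $\zeta_\omega>0$ and arbitrary $\zeta_u,d_u,d_\omega\ge0$. Put
$$\delta:=d_u+d_\omega,\qquad\vartheta:=\delta+\zeta_u+\zeta_\omega.$$

## 4. Projected Primal-Dual Dynamics

### 4.1 Controller and equilibria

For $\kappa>0$, let $\Phi(x)=J(u)+\frac\kappa2\|r\|^2$. With $z=\operatorname{col}(x,\mu)$, define
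$$F(z)=\operatorname{col}(\nabla\Phi(x)+A^\top\mu,\;c_0-Ax),\qquad \hat F=F(z)+\operatorname{col}(y,0).$$
The controller of [1] moves along $-\tau^{-1}\hat F$, where $\tau\succ0$ is diagonal, and projects onto $\mathcal K=X\times\mathcal M$.

We call a box $\mathcal M\subseteq\mathcal M_0$ *admissible* if it contains a KKT multiplier, and we fix such a box. The choice in [1] is $\mathcal M=\mathcal M_0$. Bounded multiplier sets are a standard safeguard [15].

Let $\xi=c_0-Ax^\star$ be the vector of optimal slacks. The KKT multipliers in $\mathcal M$ form the polyhedron
$$\mathcal M^\star=\{\mu\in\mathcal M:\ \xi^\top\mu=0,\ -\nabla\Phi(x^\star)-A^\top\mu\in\mathcal C_X(x^\star)\}.\tag{5}$$
Let $Z^\star=X^\star\times\mathcal M^\star$ and $P(x)=m_J\|\tilde u\|^2+\kappa\|r\|^2$. For $z\in\mathcal K$ and $z^\star\in Z^\star$, the KKT conditions and Assumption 3.1 give
$$\langle F(z^\star),z-z^\star\rangle\ge\xi^\top\mu\ge0,\qquad\langle F(z)-F(z^\star),z-z^\star\rangle\ge P(x).\tag{6}$$

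Write $\|z\|_\tau^2=z^\top\tau z$ and $\|z\|_*^2=z^\top\tau^{-1}z$, and use the same notation for subvectors. Since $L(\phi-\phi^\star)=G\tilde u-r$, we have $\operatorname{dist}(x,X^\star)^2\le CP(x)$. As $Ax$ is constant on $X^\star$, there is a least $\alpha$ with $\|A(x-x^\star)\|_*^2\le\alpha P(x)$ for all $x$. Define
$$\ell=\max_{x\in X}\left\|\tau^{-1/2}\begin{bmatrix}\nabla^2\Phi(x)+\operatorname{diag}(I/\eta,0)&A^\top\\A&0\end{bmatrix}\tau^{-1/2}\right\|,$$
$$\Lambda=\max\left\{\ell,\ \alpha,\ \frac{m_J+1/\eta}{\lambda_{\min}(\tau_u)},\ \frac1{\zeta_\omega\sqrt{\eta m_J}}\right\},\tag{7}$$
where $\tau_u$ is the $u$-block of $\tau$. The number $\Lambda$ does not involve the delays, and $1/C\le\Lambda\le C(1+1/\zeta_\omega)$.

### 4.2 Passivity-based estimates

Following [1], let $S=S_p+S_c+S_o$, where
$$S_p=\tfrac12\omega^\top M\omega+\tfrac12\tilde\theta^\top L\tilde\theta,\qquad S_o=\tfrac12\min_{z^\star\in Z^\star}\|z-z^\star\|_\tau^2,$$
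$$S_c=\frac1{4\eta}\Big(\int_{t-d_u}^t\|a\|^2+\int_{t-d_\omega}^t\|b\|^2+\zeta_u\|w\|^2+\zeta_\omega\|v\|^2\Big).$$
Thus $\sqrt S$ is a weighted distance from the full state to the equilibrium set, with angles taken modulo uniform shifts. The next identity is from [1].

**Lemma 4.1 (Plant-channel passivity).** Let $H:=\omega^\top D\omega+(\|e_u\|^2+\|e_\omega\|^2)/(4\eta)$. Then $\dot S_p+\dot S_c=\tilde u^\top y-H$ almost everywhere.

*Proof.* By (1), $\dot S_p=\tilde p^\top G^\top\omega-\omega^\top D\omega$. By (4),
$$4\eta\dot S_c=(\|a\|^2-\|v\|^2)+(\|b\|^2-\|w\|^2)-\|e_u\|^2-\|e_\omega\|^2.$$
By (3), the two differences are $4\eta\tilde u^\top y$ and $-4\eta\tilde p^\top G^\top\omega$. ∎

To obtain a rate, we bound the stored energy by dissipated quantities.

**Lemma 4.2 (Integral estimate).** For every locally square-integrable $u$ and every $t\ge0$,
$$\int_0^t(S_p+S_c+\|v\|^2)\le C(1+\vartheta)\Big(1+\frac\delta{\zeta_\omega}\Big)^2\Big[(S_p+S_c)(0)+\int_0^t(H+\|\tilde u\|^2)\Big].$$

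*Proof.* Call the last bracket $I$. For $t'<d_\omega$ we have $v(t')=b(t'-d_\omega)-e_\omega(t')$. For $t'\ge d_\omega$, (3) and (4) give
$$v(t')=a(t'-\delta)-(e_u+2\eta G^\top\omega)(t'-d_\omega)-e_\omega(t').$$
When $t'<\delta$, the terms in $a$ and $b$ are initial data, with squared $L^2$ norm at most $4\eta S_c(0)$. When $t'\ge\delta$, substitute $a=2\tilde u-v$ and use $\dot v=e_\omega/\zeta_\omega$ to get
$$2v(t')=\frac1{\zeta_\omega}\int_{t'-\delta}^{t'}e_\omega+2\tilde u(t'-\delta)-(e_u+2\eta G^\top\omega)(t'-d_\omega)-e_\omega(t').$$
The moving integral has $L^2$ gain at most $\delta$. Hence $\int_0^t\|v\|^2\le C(1+\delta/\zeta_\omega)^2I$.

By (3) and (4), the same bound follows in turn for $a$, $w$, $b$ and $\tilde p$. Fubini's theorem then gives $\int_0^tS_c\le C\vartheta(1+\delta/\zeta_\omega)^2I$.

Modulo uniform angle shifts, the unforced linear plant is asymptotically stable, by LaSalle's principle applied to $S_p$. Therefore $\int_0^tS_p\le C(S_p(0)+\int_0^t\|\tilde p\|^2)$. ∎

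The storage $S$ does not dissipate the speed of the optimizer, which is the source of the RBC error. We therefore add a multiple of
$$W(z,v)=\Phi(x)-\Phi(x^\star)+\mu^\top A(x-x^\star)+\xi^\top\mu+\frac{\|\tilde u\|^2-2\tilde u^\top v}{2\eta}.$$
Up to a constant, $W$ is the augmented Lagrangian with the sign of its slack term reversed, plus a port term. Related devices are the mixed potential of [11], the cross term of [5], and the gap terms used for randomized primal-dual methods [8–10]. The reversed sign gives
$$\nabla_zW=\hat F+\operatorname{col}(0,\,2A(x-x^\star)).\tag{8}$$
Hence primal and dual steps both decrease $W$, up to a term controlled by $P$.

**Lemma 4.3 (Global bounds).** For $z\in\mathcal K$ and $z^\star\in Z^\star$, let $N=\frac12\|z-z^\star\|_\tau^2+S_p+S_c$. Then
$$\|\hat F-F(z^\star)\|_*\le2\Lambda\sqrt N,\qquad|W-\langle F(z^\star),z-z^\star\rangle|\le2\Lambda N.$$
While $z$ is held constant, $\dot N\le3\Lambda N$.

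*Proof.* The product of the last two entries in (7) is at least $2/(\eta\zeta_\omega\lambda_{\min}(\tau_u))$. Hence $\|v/\eta\|_*^2\le2\Lambda^2S_c$, and so $|\tilde u^\top v|/\eta\le\Lambda N$.

The Hessian of $W$ in $z$ is the block matrix in the definition of $\ell$. Also $W(z^\star,0)=0$ and $\nabla_zW(z^\star,0)=F(z^\star)$. Taylor's formula gives the second bound.

At $v=0$, the vector $\hat F-F(z^\star)$ equals $\nabla_zW(z,0)-\nabla_zW(z^\star,0)$ up to the sign of its $\mu$-part. For general $v$ its norm is therefore at most $\Lambda(\|z-z^\star\|_\tau+\sqrt{2S_c})\le2\Lambda\sqrt N$.

Finally, Lemma 4.1 gives $\dot N\le(\|\tilde u\|^2-\tilde u^\top v)/\eta\le3\Lambda N$. ∎

## 5. RBC Implementation and Analysis

### 5.1 RBC implementation

Partition $z$ into $n_b$ blocks with coordinate projectors $E_\beta$. The indices $\beta_k$ are independent, with $\mathbb P(\beta_k=\beta)=p_\beta>0$. Let $p_{\min}=\min_\beta p_\beta$, $t_k=k\varepsilon$, $h_\beta=\varepsilon/p_\beta$ and $h=\varepsilon/p_{\min}$. The optimizer holds $z(t)=z_k$ on $[t_k,t_{k+1})$, starts at $z_0\in\mathcal K$, and updates by
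$$z_{k+1}=z_k+\Delta_{\beta_k},\qquad\Delta_\beta:=\mathcal P_{\mathcal K}(z_k-h_\beta\tau^{-1}E_\beta\hat F_k)-z_k.\tag{9}$$
A subscript $k$ denotes the value at $t_k$, except that $H_k$ is the average of $H$ over $[t_k,t_{k+1}]$. The plant and channel run in continuous time. Throughout this section,
$$0<\varepsilon\le\frac{p_{\min}}{64\Lambda}.\tag{10}$$

**Remark 5.1.** For $\mathcal M=\mathcal M_0$, (9) is the update of [1]. That paper first projects the velocity onto the tangent cone, which does not change a step that is then clipped to a box. It also recenters $\phi$, which changes neither $S$ nor any other variable.

Let $\mathbb E_k$ denote expectation given $\beta_0,\dots,\beta_{k-1}$. These indices determine the plant and channel up to time $t_{k+1}$. Since $\mathcal K$ is a box, $\mathcal P_{\mathcal K}$ is also the projection in $\|\cdot\|_\tau$. Hence
$$\langle\tau\Delta_\beta+h_\beta E_\beta\hat F_k,\ z_k+\Delta_\beta-z'\rangle\le0\qquad(z'\in\mathcal K).\tag{11}$$
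Put $f_k=\sum_\beta\Delta_\beta/h_\beta$ and $Q_k=-\langle\hat F_k,f_k\rangle$. Taking $z'=z_k$ in (11) gives $\|\Delta_\beta\|_\tau^2\le-h_\beta\langle\hat F_k,\Delta_\beta\rangle$, and therefore
$$\mathbb E_k\Delta_{\beta_k}=\varepsilon f_k,\qquad\|f_k\|_\tau^2\le Q_k,\qquad\mathbb E_k\|\Delta_{\beta_k}\|_\tau^2\le-\mathbb E_k\big[h_{\beta_k}\langle\hat F_k,\Delta_{\beta_k}\rangle\big]\le\varepsilon hQ_k.\tag{12}$$

Let $\bar z_k\in Z^\star$ attain the minimum in $S_o(z_k)$, and let $g_k=\langle F(\bar z_k),z_k-\bar z_k\rangle\ge0$. By (6), each $z^\star\in Z^\star$ is fixed by a block step along $F(z^\star)$. Nonexpansiveness gives
$$\|z_k+\Delta_\beta-z^\star\|_\tau\le\|z_k-z^\star-h_\beta\tau^{-1}E_\beta(\hat F_k-F(z^\star))\|_\tau.\tag{13}$$
With $z^\star=\bar z_k$, Lemma 4.3 and (10) yield
$$\|\Delta_\beta\|_\tau\le(2\sqrt2+2h\Lambda)\sqrt{S_k}\le3\sqrt{S_k}.\tag{14}$$

### 5.2 Global perturbation analysis

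**Lemma 5.1 (One-step estimate).** Let $4h\le c\le\bar c:=1/(16\Lambda)$ and $V^c_k=S_k+cW_k$. Then
$$\tfrac12S_k+cg_k\le V_k^c\le2S_k+cg_k,\tag{15}$$
$$\mathbb E_kV^c_{k+1}\le V_k^c-\varepsilon\mathcal D^c_k,\qquad\mathcal D_k^c:=\tfrac12(P_k+H_k)+g_k+\tfrac c4Q_k.\tag{16}$$

*Proof.* Lemma 4.3 with $z^\star=\bar z_k$ gives (15).

*Sampling error.* Let $t\in[t_k,t_{k+1}]$. Since $\dot v=e_\omega/\zeta_\omega$, the Cauchy–Schwarz inequality and (7) give, for every vector $u'$,
$$\|v(t)-v_k\|\le\frac{2\varepsilon\sqrt{\eta H_k}}{\zeta_\omega},\qquad\frac{|\langle u',v(t)-v_k\rangle|}\eta\le\varepsilon\Lambda(m_J\|u'\|^2+H_k).\tag{17}$$

*Change of $S$.* By (11),
$$S_o(z_k+\Delta_\beta)-S_o(z_k)\le\langle\tau\Delta_\beta,z_k+\Delta_\beta-\bar z_k\rangle\le-h_\beta\langle E_\beta\hat F_k,z_k-\bar z_k\rangle-h_\beta\langle\hat F_k,\Delta_\beta\rangle.$$
By (6) and (12), the mean of the right side is at most $-\varepsilon(P_k+g_k+\tilde u_k^\top y_k)+\varepsilon hQ_k$.

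On the sampling interval, $y(t)-y_k=-(v(t)-v_k)/\eta$. By Lemma 4.1 and (17), the increment of $S_p+S_c$ is at most $\varepsilon\tilde u_k^\top y_k-\varepsilon H_k+\varepsilon^2\Lambda(P_k+H_k)$. Adding the two estimates gives
$$\mathbb E_kS_{k+1}\le S_k-\varepsilon\big[(1-\varepsilon\Lambda)(P_k+H_k)+g_k-hQ_k\big].\tag{18}$$

*Change of $W$.* Taylor's formula, (7), (8) and (12) give
$$\mathbb E_kW(z_{k+1},v_k)\le W_k+\varepsilon\big[-Q_k+2\sqrt{\Lambda P_kQ_k}+\tfrac12\Lambda hQ_k\big].$$
Replacing $v_k$ by $v_{k+1}$ adds $-\langle\tilde u_k+\varepsilon f_k^u,v_{k+1}-v_k\rangle/\eta$, where $f_k^u$ is the $u$-part of $f_k$. We have $m_J\|f_k^u\|^2\le\Lambda Q_k$. Two applications of (17) therefore bound the added term by $\varepsilon\Lambda(P_k+2H_k+\varepsilon^2\Lambda Q_k)$.

Using $2\sqrt{\Lambda P_kQ_k}\le Q_k/4+4\Lambda P_k$ and $\varepsilon\Lambda\le h\Lambda\le1/64$, we obtain
$$\mathbb E_kW_{k+1}\le W_k-\tfrac\varepsilon2Q_k+5\varepsilon\Lambda(P_k+H_k).$$
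Add $c$ times this inequality to (18). Since $1-\varepsilon\Lambda-5c\Lambda\ge1/2$ and $c/2-h\ge c/4$, (16) follows. ∎

The next estimate replaces strict complementarity. Let $\varrho_k=\operatorname{dist}(\mu_k,\mathcal M^\star)$.

**Lemma 5.2 (Error bound).** $S_o(z_k)\le C(1+\varrho_k)^2(P_k+Q_k+g_k)+C\|v_k\|^2$.

*Proof.* Since $\operatorname{dist}(x_k,X^\star)^2\le CP_k$, it suffices to bound $\varrho_k^2$. Let $z'=z_k+\sum_\beta\Delta_\beta$, with $u$-part $u'$. By (11), (12) and the product structure of $\mathcal K$,
$$-\hat F_k-\tau f_k\in\mathcal C_{\mathcal K}(z'),\qquad\|u'-u^\star\|^2\le C(P_k+Q_k).$$
There is $r_0>0$, depending only on $\Omega$ and $u^\star$, such that $\|u'-u^\star\|<r_0$ implies $\mathcal C_\Omega(u')\subseteq\mathcal C_\Omega(u^\star)$.

If $\|u'-u^\star\|\ge r_0$, then $1\le C(P_k+Q_k)$. Hence $\varrho_k^2\le C\varrho_k^2(P_k+Q_k)$.

Otherwise the $x$-part of $-\hat F_k-\tau f_k$ lies in $\mathcal C_X(x^\star)$. It differs from $-\nabla\Phi(x^\star)-A^\top\mu_k$ by at most $C(\sqrt{P_k}+\sqrt{Q_k}+\|v_k\|)$. Lemma 2.1 applied to (5) gives
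$$\varrho_k^2\le C\big((\xi^\top\mu_k)^2+P_k+Q_k+\|v_k\|^2\big).$$
The constant is uniform in $\mathcal M$, because only finitely many coefficient matrices occur. Finally, $0\le\xi^\top\mu_k\le\min\{g_k,\|\xi\|\varrho_k\}$ by (5) and (6). Thus $(\xi^\top\mu_k)^2\le C\varrho_kg_k$. ∎

### 5.3 Global mean-square stability

For $R>0$, define the events $\mathcal B_k(R)=\{\max_{j\le k}\varrho_j\le R\}$ and the time scale
$$\Theta_R=(1+R)^2\Big(1+\frac1{\zeta_\omega}\Big)+(1+\vartheta)\Big(1+\frac\delta{\zeta_\omega}\Big)^2.\tag{19}$$
Write $U_k=V_k^{4h}$.

**Lemma 5.3 (Bounds in terms of $U_0$).** We have $\mathbb E\sup_kS_k\le CU_0$ and
$$\mathbb E[S_k1_{\mathcal B_k(R)}]\le Ce^{-t_k/(C\Theta_R)}U_0.$$

*Proof.* Let $B=\varepsilon h\sum_kQ_k$. Lemma 5.1 with $c=4h$ gives
$$\mathbb ES_k\le2U_0,\qquad\mathbb EB+\varepsilon\sum_k\mathbb Eg_k\le U_0.\tag{20}$$

*Maximal bound.* Let $Y_k=\sum_{j<k}(S_{j+1}-\mathbb E_jS_{j+1})$ and $\bar S_k=\max_{j\le k}S_j$. By (18), $\bar S_k\le S_0+B+\max_{j\le k}|Y_j|$.

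In $S_{j+1}$, only $S_o(z_{j+1})$ depends on $\beta_j$. By (14), it differs from $S_o(z_j)$ by at most $3\sqrt{S_j}\|\Delta_{\beta_j}\|_\tau$. By (12), the conditional variance of $S_{j+1}$ is thus at most $9S_j\varepsilon hQ_j$. Lemma 2.2 gives
$$\mathbb E\max_{j\le k}|Y_j|\le9\,\mathbb E\sqrt{\bar S_kB}\le\tfrac12\mathbb E\bar S_k+41\,\mathbb EB.$$
The variable $\bar S_k$ takes finitely many values, so its mean can be absorbed on the left. The first claim follows as $k\to\infty$.

*Decay.* Take $c=\bar c$ and drop the superscript. Consider a path with $\varrho_k\le R$ for $k<j$. By Lemma 4.3, $(S_p+S_c)(t_k)\le2S(t)$ for $t\in[t_{k-1},t_k)$. Together with (17), this gives
$$\varepsilon\sum_{k<j}S_k\le\varepsilon S_0+3\int_0^{t_j}S,\qquad\varepsilon\|v_k\|^2\le2\int_{t_k}^{t_{k+1}}\|v\|^2+C\varepsilon H_k.$$
Bound $\int S_o$ by Lemma 5.2, using $P_k+Q_k+g_k\le C(1+1/\zeta_\omega)\mathcal D_k$. Bound $\int(S_p+S_c+\|v\|^2)$ by Lemma 4.2, using $H_k+\|\tilde u_k\|^2\le C\mathcal D_k$. With (15), we get
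$$\varepsilon\sum_{k<j}V_k\le C\Theta_R\Big(S_0+\varepsilon\sum_{k<j}\mathcal D_k\Big).\tag{21}$$
The same pathwise estimate holds from any starting index $i$.

Let $\bar V_k=\mathbb E[V_k1_{\mathcal B_k(R)}]$. By (16),
$$\bar V_{k+1}\le\bar V_k-\varepsilon\,\mathbb E[\mathcal D_k1_{\mathcal B_k(R)}].$$
Apply (21) from $i$ up to the first index with $\varrho_k>R$, which may be infinite, and take expectations. This yields $\varepsilon\sum_{k\ge i}\bar V_k\le C\Theta_R\bar V_i$.

By (20), some $k_0$ with $t_{k_0}\le\bar c$ satisfies $\bar c\,\mathbb Eg_{k_0}\le U_0$. Hence $\bar V_{k_0}\le5U_0$. Use Lemma 2.3 for $k\ge k_0$ and (20) for $k<k_0$. Since $t_{k_0}\le C$ and $\Theta_R\ge1$, the second claim follows. ∎

The quantity $U_0$ contains the term $4hg_0$, which is of first order in the distance to equilibrium. So $U_0$ need not be $O(S_0)$. We show that this term becomes quadratic once every block has been updated. This is a randomized analogue of the smoothing property of subgradient flows [16].

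**Lemma 5.4 (Initial sweep).** Let $\sigma$ be the least $k$ such that $\beta_0,\dots,\beta_{k-1}$ include every block. Let $N_k$ be as in Lemma 4.3 with $z^\star=\bar z_0$, and let $\Xi=\sum_{k<\sigma}N_k$. Then
$$U_\sigma\le C\Xi,\qquad\mathbb E\big[e^{p_{\min}\sigma/4}\,\Xi\big]\le CS_0.$$

*Proof.* Put $\tilde F=\hat F_k-F(z^\star)$. By (13) and Lemma 4.3, $N_{k+1}\le(1+4\varepsilon\Lambda)N_k+I_{\beta_k}$, where
$$I_\beta=h_\beta\|E_\beta\tilde F\|_*\|E_\beta(z_k-z^\star)\|_\tau+\tfrac12h_\beta^2\|E_\beta\tilde F\|_*^2.$$
Lemma 4.3 and the Cauchy–Schwarz inequality give $I_\beta\le3h\Lambda N_k$ and $\sum_\beta p_\beta I_\beta\le3\varepsilon\Lambda N_k$. Hence $N_{k+1}\le2N_k$, and for every $\beta$,
$$\mathbb E_k[N_{k+1}1_{\{\beta_k\ne\beta\}}]\le(1-p_\beta+7\varepsilon\Lambda)N_k\le(1-p_{\min}/2)N_k.$$
Iterating and summing over $\beta$ gives
$$\mathbb E[N_k1_{\{\sigma>k\}}]\le n_b(1-p_{\min}/2)^kS_0.$$
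Also $\mathbb P(\sigma>k)\le n_b(1-p_{\min})^k$. Moreover $\sigma\le k+\sigma'$, where $\sigma'$ is the time needed by $\beta_k,\beta_{k+1},\dots$ to include every block. The variable $\sigma'$ has the law of $\sigma$ and is independent of the past. Therefore
$$\mathbb E[e^{p_{\min}\sigma/4}\Xi]\le\mathbb E[e^{p_{\min}\sigma/4}]\sum_kn_be^{-p_{\min}k/4}S_0\le CS_0.$$

Now let $k$ be the last time before $\sigma$ at which block $\beta$ is drawn. Then (11) with $z'=z^\star$ gives
$$h_\beta\langle E_\beta F(z^\star),z_\sigma-z^\star\rangle\le(\|\Delta_\beta\|_\tau+h\|\tilde F\|_*)\|z_{k+1}-z^\star\|_\tau\le CN_k.$$
Since $h\le h_\beta/p_{\min}$, summing over $\beta$ gives $h\langle F(z^\star),z_\sigma-z^\star\rangle\le C\Xi$. Also $S_\sigma\le N_\sigma\le2\Xi$. The bound on $W$ in Lemma 4.3 now gives $U_\sigma\le C\Xi$. ∎

We can now state the main result. Let $\gamma_k=\sqrt{S_k}$ be the distance of the sampled closed-loop state from the equilibrium set.

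**Theorem 5.1 (Global mean-square stability).** Consider the loop (1), (3), (4), (9) under Assumption 3.1. Let $\zeta_\omega>0$ and $\zeta_u,d_u,d_\omega\ge0$, let $\mathcal M$ be admissible, and let $0<\varepsilon\le p_{\min}/(64\Lambda)$. There are constants $C,\nu>0$, independent of these choices, such that the following hold for every initial state with $z_0\in\mathcal K$.

**(i)** $\mathbb E\sup_k\gamma_k^2\le C\gamma_0^2$, and $\mathbb E\gamma_k^2\to0$.

**(ii)** For every $R>0$ and $k\ge0$,
$$\mathbb E[\gamma_k^21_{\mathcal B_k(R)}]\le Ce^{-\nu t_k/\Theta_R}\gamma_0^2,\qquad\mathbb P\Big(\bigcap_j\mathcal B_j(R)\Big)\ge1-\frac{C\gamma_0^2}{R^2}.$$

**(iii)** Almost surely, $\omega(t)\to0$, $z_k$ converges to a KKT point, and
$$\limsup_{k\to\infty}t_k^{-1}\log\gamma_k^2\le-\nu/\Theta_1.$$

**(iv)** If $\mathcal M$ has diameter at most $R<\infty$, then
$$\mathbb E\gamma_k^2\le Ce^{-\nu\varepsilon k/\Theta_R}\gamma_0^2\qquad\text{for all }k\ge0.$$

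*Proof.* For $k<\sigma$ we have $S_k\le N_k\le\Xi$. After the stopping time $\sigma$, the indices are again independent with the original law. Lemma 5.3 therefore applies conditionally from $\sigma$, where $U_\sigma\le C\Xi$. It follows that
$$\mathbb E\sup_kS_k\le C\,\mathbb E\Xi,\qquad\mathbb E[S_k1_{\mathcal B_k(R)}]\le C\,\mathbb E\big[e^{\nu(t_\sigma-t_k)/\Theta_R}\,\Xi\big]$$
for every sufficiently small constant $\nu$. Since $\varepsilon\le C$ and $\Theta_R\ge1$, we can choose $\nu$ so that also $\nu\varepsilon/\Theta_R\le p_{\min}/4$. Lemma 5.4 then gives the first bounds in (i) and (ii).

The probability bound follows from $\varrho_k^2\le CS_k$ and Markov's inequality. In (iv), every event $\mathcal B_k(R)$ is certain, so (iv) follows from (ii).

By (ii), the series $\sum_ke^{\nu't_k}S_k1_{\mathcal B_k(R)}$ is almost surely finite for each $\nu'<\nu/\Theta_R$. Almost every path lies in $\bigcap_k\mathcal B_k(R)$ for some integer $R$. Hence $S_k\to0$ almost surely, and dominated convergence completes (i).

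In particular, almost every path has an index $i$ with $\varrho_k\le1$ for all $k\ge i$. Repeat the series argument with $R=1$, conditionally from each deterministic index $i$. This gives the rate in (iii). By (14), the increments of $z_k$ are summable, so $z_k$ converges to a point of $Z^\star$. Finally, $S(t)\le2S_k$ on $[t_k,t_{k+1})$ by Lemma 4.3, so $\omega(t)\to0$. ∎

**Remark 5.2.** Parts (i)–(iii) include the unchanged update of [1]. The filter can be fast, since (10) allows $\zeta_\omega$ to be a fixed multiple of $\varepsilon$. For fixed $R$ and fixed filters, $\Theta_R$ has order $(1+\delta)^3$. The choice $\zeta_\omega=1+\delta$, $\zeta_u=0$ reduces this to order $1+\delta$. Tuning wave filters to the delay is a familiar practice in teleoperation [3], and (19) quantifies its benefit here.

## 6. Verification of Sharpness

Consider three buses in one area, with unit-susceptance lines $2\to1$ and $3\to1$ and flow limits $\pm1$. Let $M=D=G=I$, $\tau=I$, $\kappa=\eta=1$ and $d=0$. For $\chi\in\{0,1\}$, take
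$$J(u)=\tfrac12\|u\|^2+\chi(u_2+u_3),\qquad\Omega=[-1,1]\times[\chi-1,1]^2.$$
In both cases $z=0$ is the only KKT point up to angle shifts. Strict feasibility and strict complementarity hold, so all assumptions of [1] are met. The vector $\mathbf e=(0,1,-1)^\top$ satisfies $L\mathbf e=\mathbf e$. In this section $\zeta_\omega=0$ is also allowed.

**Lemma 6.1 (Modal trajectories).** Let $\chi=1$, and let $s\in\mathbb C$ solve
$$(1+\zeta_us)(1+\zeta_\omega s)(1+s)^2+(1+s^2)e^{-s\delta}=0.\tag{22}$$
For every step size, block law and admissible $\mathcal M$, there are deterministic trajectories that stay arbitrarily close to equilibrium and satisfy $\gamma_k^2\ge c'e^{2\operatorname{Re}(s)t_k}$ for some $c'>0$.

*Proof.* If $\operatorname{Re}s>0$, then $|1+s^2|<|1+s|^2$, which contradicts (22). Hence $\operatorname{Re}s\le0$. Take $z\equiv0$ and a small multiple of the real parts of
$$\theta=e^{st}\mathbf e,\quad\omega=s\theta,\quad w=(1+s)^2\theta,\quad b=(1+s^2)\theta,\quad a=-v=(1+\zeta_us)e^{sd_u}w.$$
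These signals satisfy (1), (3) and (4), the last by (22).

The $u$-part of $\hat F$ is $(0,1,1)^\top-v$. For small amplitude it pushes $u_2$ and $u_3$ against their lower bounds and leaves $u_1$ unchanged. All other coordinates also remain zero, so (9) keeps $z_k=0$. The term $S_p$ gives the lower bound. ∎

**Proposition 6.1 (Optimality of the rate).** Let $\chi=1$ and $\zeta_0>0$. There is a constant $C_0$, depending only on $\zeta_0$, with the following property. For all delays, all $\zeta_\omega\ge\zeta_0$ and all $0\le\zeta_u\le\zeta_\omega$, some trajectory of Lemma 6.1 satisfies
$$\liminf_k t_k^{-1}\log\gamma_k^2\ge-C_0/\Theta_1.$$

*Proof.* Implied constants depend only on $\zeta_0$. In the stated range $\Theta_1=O(\vartheta^3/\zeta_\omega^2)$. It therefore suffices to find a root of (22) with $|\operatorname{Re}s|=O(\zeta_\omega^2/\vartheta^3)$.

For $|s|\le\min\{1,\zeta_0\}/(2\zeta_\omega)$, define
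$$\psi(s)=s\delta+\log(1+\zeta_us)+\log(1+\zeta_\omega s)+2\log(1+s)-\log(1+s^2).$$
Then $\psi(s)=(\vartheta+2)s+O(\zeta_\omega^2|s|^2)$, and $\psi(s)=\mathrm i\pi$ implies (22). If $\vartheta/\zeta_\omega$ is large, Rouché's theorem gives such a root with $|s|<2\pi/(\vartheta+2)$. Taking real parts in $\psi(s)=\mathrm i\pi$ gives the required bound.

If $\vartheta/\zeta_\omega$ is bounded, a root with $|s|=O(1/\vartheta)$ suffices. Substitute $s=s'/\vartheta$ in (22). The resulting entire function depends continuously on $(\zeta_u,\zeta_\omega,\delta,1)/\vartheta$. This parameter lies in the product of the unit simplex with $[0,1/\zeta_0]$.

Each function in this compact family is either a nonconstant polynomial or has the form $\Pi_1(s')+\Pi_2(s')e^{-\delta's'}$, with $\delta'>0$ and nonzero polynomials $\Pi_1,\Pi_2$. It is thus not the exponential of an affine function, and it has a zero by Hadamard's factorization theorem. Rouché's theorem and compactness give a zero with $|s'|=O(1)$ uniformly. ∎

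We next remove the filter. Part (a) below reflects the critical case of neutral equations [17]. Part (b) reflects the known loss of passivity under sample and hold [18].

**Proposition 6.2 (Lossless channel).** Let $\zeta_u=\zeta_\omega=0$, $\delta>0$ and $\mathcal M=\mathcal M_0$, with any block law.

(a) If $\chi=1$, no geometric bound on $\mathbb E\gamma_k^2$ with a common rate holds on any neighborhood of equilibrium, whatever the step size.

(b) If $\chi=0$ and $\delta/\varepsilon$ is an odd integer, then $\sup_k\mathbb E\gamma_k^2/\gamma_0^2$ is unbounded on every such neighborhood.

*Proof.* (a) Divide (22) by $(1+s)^2$ and set $s=(2j+1)\pi\mathrm i/\delta+s'$. As $j\to\infty$, the left side tends to $1-e^{-s'\delta}$ locally uniformly in $s'$. Hurwitz's theorem gives roots with $\operatorname{Re}s\to0$. Apply Lemma 6.1.

(b) Write $\delta=j\varepsilon$. By shifting the clock of the plant we may take $d_u=0$. Until a generator or line limit is reached, and with $\rho^\pm=0$, the loop is linear and its mean follows the full update. For signals proportional to $\mathbf 1$, the mean obeys
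$$\dot\omega=2(u-\omega)-v,\qquad v(t)=(2u-v-2\omega)(t-j\varepsilon),$$
$$u_{k+1}=u_k-\varepsilon(3u_k+\lambda_k-v_k),\qquad\lambda_{k+1}=\lambda_k+\varepsilon u_k.$$
We seek a solution with $u_0=1$ that is multiplied by $q<-1$ in each sampling period. Then $v=2(u-\omega)/(q^j+1)$. Over $[0,\varepsilon)$, the difference $1-\omega$ is multiplied by
$$\varpi=\exp\Big(-2\varepsilon\Big(1-\frac1{q^j+1}\Big)\Big)\in(0,1).$$
The condition $\omega(\varepsilon)=q\omega(0)$ gives $1-\omega(0)=(q-1)/(q-\varpi)$. With $\lambda_0=\varepsilon/(q-1)$, the remaining condition is
$$\frac{2(q-1)}{(q^j+1)(q-\varpi)}=\frac{q-1}\varepsilon+3+\frac\varepsilon{q-1}.$$
As $q\uparrow-1$, the left side tends to $-\infty$ and the right side stays finite. As $q\to-\infty$, the left side tends to $0$ and the right side to $-\infty$. Hence a root $q<-1$ exists.

Fix $k$. A sufficiently small multiple of the corresponding initial state keeps all of the finitely many paths in the linear regime up to $t_k$. Jensen's inequality then gives $\mathbb E\gamma_k^2\ge c'q^{2k}\gamma_0^2$, with $c'>0$ independent of $k$. ∎

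Finally, Theorem 5.1(iv) does not extend to unclipped multipliers.

**Proposition 6.3 (Unclipped multipliers).** Let $\chi=0$, $\mathcal M=\mathcal M_0$ and $\varepsilon<1/5$. Draw the five blocks $u,\phi,\lambda,\rho^+,\rho^-$ uniformly. For any delays and filter constants, there are initial states arbitrarily close to equilibrium with
$$\limsup_kk^{-1}\log\mathbb E\gamma_k^2\ge0.$$

*Proof.* Start the plant and channel at rest, with $u=0$, $\rho^\pm=0$, $\phi=\phi_2\mathbf e$ and $\lambda=\lambda_2\mathbf e$. Here $h=5\varepsilon<1$. A $\phi$-update replaces $\phi_2$ by $(1-h)\phi_2+h\lambda_2$. A $\lambda$-update replaces $\lambda_2$ by $\lambda_2-h\phi_2$.

Consider a round of $i$ updates of $\phi$ followed by $i$ updates of $\lambda$. With $\varpi=(1-h)^i$, it acts on $(\phi_2,\lambda_2)$ by
$$\begin{bmatrix}\varpi&1-\varpi\\-hi\varpi&1-hi(1-\varpi)\end{bmatrix}.$$
The determinant is $\varpi$, and the trace tends to $-\infty$ with $i$. Fix $i$ so that there is an eigenvalue $q<-1$. Its eigenvector has $\phi_2\ne0$. Start on this eigenvector with $\phi_2=\iota>0$ arbitrarily small.

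With probability $5^{-4ij-1}$, the run begins with $2j$ rounds followed by one $\rho^+$-update. Let $\Sigma_k$ be the sum of the two multipliers of line $2\to1$. For large $j$, this prefix raises it to $y_j^\circ=h(\iota q^{2j}-1)>0$.

The two residuals of that line sum to $-2$, and projection can only increase its multipliers. Hence $\mathbb E_k\Sigma_{k+1}\ge\Sigma_k-2\varepsilon$ in every state. At $k_j=4ij+1+\lfloor y_j^\circ/(4\varepsilon)\rfloor$, the mean of $\Sigma_{k_j}$ given the prefix is therefore at least $y_j^\circ/2$. Since $\gamma_k^2\ge\Sigma_k^2/4$,
$$\mathbb E\gamma_{k_j}^2\ge5^{-4ij-1}(y_j^\circ)^2/16.$$
The logarithm of this bound is $O(j)$, while $k_j$ grows exponentially in $j$. ∎

**Remark 6.1.** Theorem 5.1 of [1] is stated for the lossless channel and $\mathcal M=\mathcal M_0$. Propositions 6.2 and 6.3 each contradict it. Proposition 6.2(a) does so even if that theorem is restricted to trajectories that remain near equilibrium.

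## 7. Conclusion

For linear swing dynamics and a feasible, smooth, strongly convex dispatch problem, an uplink wave filter makes the RBC frequency controller of [1] globally stable in mean square and almost surely exponentially convergent. One explicit step size serves all constant delays. With multipliers clipped to a bounded admissible box, convergence is globally geometric in mean square. The examples show that the delay dependence of the rate is sharp in the range of Proposition 6.1, and that the geometric bound can fail if the filter or the clipping is removed. We have not optimized the step-size bound, and we have not treated time-varying delays or AC power flow.

## References

[1] Y. Liu, L. Yang, S. Lei. Delay-robust secondary frequency control via passive interconnection and randomized block updates. arXiv:2605.10080, 2026.

[2] R. J. Anderson, M. W. Spong. Bilateral control of teleoperators with time delay. *IEEE Trans. Automat. Control* 34, 1989.

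[3] G. Niemeyer, J.-J. E. Slotine. Telemanipulation with time delays. *Int. J. Robotics Research* 23, 2004.

[4] T. Hatanaka, N. Chopra, T. Ishizaki, N. Li. Passivity-based distributed optimization with communication delays using PI consensus algorithm. arXiv:1609.04666.

[5] G. Qu, N. Li. On the exponential stability of primal-dual gradient dynamics. arXiv:1803.01825.

[6] Y. Tang, G. Qu, N. Li. Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization. arXiv:1903.09580.

[7] P. Latafat, N. M. Freris, P. Patrinos. A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. arXiv:1706.02882.

[8] A. Alacaoglu, O. Fercoq, V. Cevher. Random extrapolation for primal-dual coordinate descent. arXiv:2007.06528.

[9] D. Zhu, L. Zhao. Linear convergence of randomized primal-dual coordinate method for large-scale linear constrained convex programming. arXiv:2008.12946.

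[10] Y. Xiao, H. Liu. On the convergence of doubly stochastic primal-dual hybrid gradient method. arXiv:2605.17883, 2026.

[11] R. K. Brayton, J. K. Moser. A theory of nonlinear networks I. *Quart. Appl. Math.* 22, 1964.

[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[13] J. Neveu. *Discrete-Parameter Martingales*. North-Holland, 1975.

[14] V. Komornik. *Exact Controllability and Stabilization: The Multiplier Method*. Masson/Wiley, 1994.

[15] A. Nedić, A. Ozdaglar. Subgradient methods for saddle-point problems. *J. Optim. Theory Appl.* 142, 2009.

[16] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[17] J. K. Hale, S. M. Verduyn Lunel. *Introduction to Functional Differential Equations*. Springer, 1993.

[18] J. E. Colgate, G. G. Schenkel. Passivity of a class of sampled-data systems: application to haptic interfaces. *J. Robotic Systems* 14, 1997.
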